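\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{ass}{Assumption}
\def\R{\mathbb{R}}
\def\bbE{\mathbb{E}}
\def\calA{\mathcal{A}}
\newcommand{\pf}[1]{\medskip\noindent{\bf [Proof of #1]}\ }
\newcommand{\fin}{\hfill$\blacksquare$\par\medskip}

\title{The Limit of Efficient Learning in\\ Continuous Dueling Bandit with Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the continuous dueling bandit, an action is evaluated by its minimum win probability against all other actions. When every comparison is governed by one convex cost, maximizing this quantity is equivalent to convex optimization. We study the case in which each comparison is made by a random user with a smooth, strongly convex cost of their own. For the logistic link and costs of range $B$, gradient descent attains minimum win probability $\Omega(\log B/B)$ in polynomially many rounds. We prove that in dimension $d\ge B$ no algorithm attains more than $O(\log^2B/B)$ in $e^{o(d)}$ rounds. This holds even if some action attains $0.49$ and the algorithm sees the values and derivatives of all the costs. We then show that the limit remains $B^{-\Theta(1)}$ down to polylogarithmic dimension, where Greenberg's theorem guarantees that every population has a far better action. The proof converts an arbitrary smooth self-map of a cube into convex preferences under which almost all users agree to leave any action that contains no approximate fixed point. The same conversion shows that computing Greenberg's voting equilibrium is PPAD-hard, already in dimension $22$.
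\end{abstract}

\section{Introduction}

A search engine or a recommender has continuous parameters whose quality only its users can judge, and users find it much easier to choose between two settings than to score either of them. The continuous dueling bandit of \citet{yue} is the standard model of this situation. Its theory is built on a single convex cost function that explains all comparisons. Under strong convexity and smoothness, \citet{kumagai} obtained a near optimal $O(\sqrt{T\log T})$ regret bound, polynomial in the dimension, and proved that the problem is equivalent to minimizing that cost.

In the intended applications, however, different comparisons come from different people. Each of them may well have convex preferences, but they need not have the same ones. The performance measure of \citet{kumagai} remains meaningful in this case, because it does not refer to the cost function. It scores an action by the probability of winning against its strongest rival. It is therefore natural to ask whether convexity of each user's cost is enough for efficient learning and, if not, how large a score can be reached efficiently.

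We answer both questions. Gradient descent reaches a score that is roughly the inverse of the range of the costs, measured in units of the comparison noise. In high dimension no subexponential algorithm does much better, even when some action nearly ties or beats every rival. In low dimension a fixed point theorem guarantees a reasonable action for every population. We show that this action cannot be found either.

\subsection{Problem Setup}

At each round $t=1,\dots,T$ the learner chooses two actions $a_t,a'_t$ from a known convex body $\calA\subset\R^d$. It observes a bit $F(a_t,a'_t)$, which equals $1$ with probability $P(a_t\succ a'_t)$ given the past. Following \citet{kumagai}, we define the minimum win probability, its optimal value and the regret by
\[
P^*(a)=\inf_{a'\in\calA}P(a\succ a'),\qquad V=\sup_{a\in\calA}P^*(a),
\]
\[
Reg_T^{DB}=\bbE\left[\sum_{t=1}^T\big\{(V-P^*(a_t))+(V-P^*(a'_t))\big\}\right].
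\]
Since an action ties with itself, $V\le1/2$ and $Reg_T^{DB}\le T$. An action with $P^*(a)=1/2$ is called a Condorcet winner.

\subsection{Modeling Assumption}

We write $\|\cdot\|$ for the Euclidean norm, and $Df[u]$ and $D^2f[u,u]$ for directional derivatives. After a translation, $\calA$ lies between the balls of radii $r_0$ and $R$ centered at the origin.

\begin{ass}\label{a1}
There are a finite family $(f_\omega)$ of cost functions on $\calA$, called the population, and a link function $\sigma:\R\to[0,1]$ such that
\[
P(a\succ a')=\bbE_\omega\big[\sigma(f_\omega(a')-f_\omega(a))\big],
\]
where the user $\omega$ is uniformly distributed.
\end{ass}

\begin{ass}\label{a2}
Every $f_\omega$ is of class $C^2$, $L$-Lipschitz, $\alpha$-strongly convex and $\beta$-smooth. Its range $\max f_\omega-\min f_\omega$ is at most $B$, where $B\ge1$.
\end{ass}

\begin{ass}\label{a3}
The link satisfies $\sigma(-x)=1-\sigma(x)$. On $[0,B]$ it is twice differentiable, with $\sigma'>0$ and $-B_2\le\sigma''\le0$.
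\end{ass}

The model of \citet{kumagai} is the case of one user. Our results are expressed through the unique number $q\in(0,1/2)$ such that
\begin{equation}\label{eq:q}
\sigma(-qB)=q .
\end{equation}
As $B$ grows, $q=\Theta(\log B/B)$ for the logistic link and $q=\Theta(\sqrt{\log B}/B)$ for the Gaussian link. In general $q\ge1/(2+2\sigma'(0)B)$, because $\sigma(-x)\ge1/2-\sigma'(0)x$ on $[0,B]$.

\subsection{Related Work and Our Contributions}

{\bf Continuous dueling bandit:}
\citet{yue}, \citet{kumagai} and \citet{saha} assume one fixed cost. \citet{lu} allow the convex loss to change between rounds, and \citet{chensx} allow each comparison to be made on a random sample. Both measure performance by the total or expected cost. Our algorithm is a variant of that of \citet{yue}, and our bound on its average cost (Lemma \ref{l:sgd}) is of the same kind as those of \citet{lu}. We claim no novelty for either.

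{\bf Learning without a Condorcet winner:}
\citet{dudik} and \citet{swamy} replace the best action by a lottery over actions. The regret above concerns single actions, as is appropriate when one setting must eventually be deployed. \citet{golz} study populations of Bradley--Terry users and ask how much average utility is lost by methods based on comparisons. Lemma \ref{l:minorant} goes in the opposite direction, from average cost to win probability.

{\bf Spatial voting:}
Maximizing $P^*$ is the rule of \citet{simpson} and \citet{kramer}. In more than one dimension a Condorcet winner requires strong symmetry \citep{plott}. \citet{greenberg} used a fixed point argument to prove the following substitute. For finitely many voters with continuous convex preferences on $\calA$, there is an action to which no alternative is strictly preferred by more than a fraction $d/(d+1)$ of the voters. In our model this gives
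\begin{equation}\label{eq:greenberg}
V\ge\frac1{2(d+1)}\qquad\text{for every population and every }B.
\end{equation}
When each cost is the distance to an ideal point, Greenberg's action is a centerpoint of the ideal points. Evaluating the depth of a point is NP-hard \citep{johnson}, but points of depth $\Omega(1/d^2)$ \citep{clarkson} and even $\Omega(1/d)$ \citep{cherapanamjeri} can be found in polynomial time. We know of no earlier polynomial algorithm or hardness result for Greenberg's action under general convex preferences.

{\bf Hardness of fixed points:}
\citet{hpv} proved exponential query bounds for Brouwer fixed points by hiding the fixed point at the end of a long tube. \citet{babichenko} treated randomized algorithms, and \citet{rubinstein} obtained constant displacement in the Euclidean norm. Lemma \ref{l:tube} is a smooth version of their construction, which we prove in full. \citet{chendeng} proved PPAD-completeness in the plane, and \citet{gao} used a recursive construction to show that a much relaxed Sperner problem remains hard. Our new ingredient is the passage from self-maps to convex populations in Lemma \ref{l:amplify}.

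{\bf Our contributions:}
\begin{itemize}
\item For every link and $d\ge2/q$, we determine the minimum win probability that can be guaranteed in polynomially many rounds. It is $q$, up to a factor $O(\log(1/q))$, even under the promise $V\ge0.49$.
\item We show that this value is still $q^{\Theta(1)}$ when $d$ is only polylogarithmic in $1/q$. It can thus be smaller than any prescribed power of the guarantee \eqref{eq:greenberg}.
\item We show that the equivalence between dueling bandit and convex optimization fails for populations. The average cost is minimized in polynomially many rounds, while the regret of every algorithm can exceed $0.95T$ for exponentially many rounds.
\item We prove that computing Greenberg's action is PPAD-hard, even when the fraction $1/(d+1)$ of voters who must defend it is relaxed to $(3/4)^{d/2}$.
\end{itemize}

\section{Algorithm and Main Result}

\subsection{Stochastic Gradient Descent Algorithm}

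Algorithm \ref{alg} compares the current action with a random neighbor and takes a small step in the direction of the winner. It needs no knowledge of the link or the population.

\begin{algorithm}[h]
\caption{Gradient descent with comparison feedback}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} horizon $T$, radii $r_0$ and $R$
\STATE {\bf Initialize:} $a_1=0$, $\gamma=r_0T^{-1/4}$
\FOR{$t=1$ to $T$}
\STATE Draw $u_t$ uniformly from the unit sphere and set $a'_t=a_t+\gamma u_t$
\STATE Observe $F_t=F(a_t,a'_t)$
\STATE Let $a_{t+1}$ be the projection of $a_t-\frac{R}{\sqrt T}(2F_t-1)u_t$ onto $(1-\gamma/r_0)\calA$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{t:upper}
Let $C_0=\frac{dR}{\sigma'(0)}\big(\frac1{2r_0}+B_2L^2r_0\big)+4LR$. Under Assumptions \ref{a1}--\ref{a3}, Algorithm \ref{alg} satisfies
\[
\frac1{2T}\,\bbE\left[\sum_{t=1}^T\big(P^*(a_t)+P^*(a'_t)\big)\right]\ge\frac q3-\frac{C_0}{3B\,T^{1/4}} .
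\]
If $V=1/2$, it also satisfies $Reg_T^{DB}\le2\sigma'(0)L\sqrt{2C_0/\alpha}\;T^{7/8}$.
\end{thm}

\subsection{Main Result: The Limit of Efficient Learning}

The first guarantee of Theorem \ref{t:upper} ignores $V$, and one would hope to improve it when $V$ is large or $d$ is small. Our main result limits such improvements, even with feedback much richer than comparisons.

\begin{df}
Given a query $a\in\calA$, the local oracle returns the germ at $a$ of every $f_\omega$, that is, its restriction to an arbitrarily small neighborhood of $a$.
\end{df}

The answer includes the value, gradient and Hessian of each user's cost. Two local queries simulate one comparison. An action that an algorithm outputs is counted as a query.

\begin{thm}\label{t:main}
There are absolute constants $c,C>0$ for which the following holds. Let $B\ge1$, let $\sigma$ satisfy Assumption \ref{a3}, and let $0<\eta\le1/4$. Consider either of the cases
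\[
\begin{array}{llll}
{\rm(a)}& d\ge2/q,& p=C\eta^{-3}q\log(1/q),& Q=e^{d/4};\\[2pt]
{\rm(b)}& d\ge C\log^2(1/q),\quad& p=C(\eta^{-3}q)^{c},\quad& Q=e^{cd/\log(1/q)}.
\end{array}
\]
Then there are a convex body $\calA\subset\R^d$ and a random population with these properties.
\begin{enumerate}
\item Assumption \ref{a2} always holds with range $B$, and $L,\beta,1/\alpha,R,1/r_0\le(dB/(\eta q))^C$.
\item The optimal value always satisfies $V\ge1/2-2\eta$.
\item For every randomized algorithm that makes at most $Q$ local queries, with probability at least $1-1/Q$ every queried action $a$ has $P^*(a)\le p$.
\end{enumerate}
In particular, if $2T\le Q$, then every dueling bandit algorithm has
\begin{equation}\label{eq:reglower}
Reg_T^{DB}\ge(1-4\eta-2p-1/Q)\,T
\end{equation}
on one of these populations.
\end{thm}

We make three remarks, for the logistic link and $\eta=0.005$.

First, let $B$ be a large constant and let $d$ grow. Some action wins against every rival with probability at least $0.49$. Yet for $e^{d/4}/2$ rounds, with high probability, each action that the learner plays loses to some rival with probability at least $0.99$. The regret is at least $0.95T$, although an exact Condorcet winner would give sublinear regret by Theorem \ref{t:upper}.

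Second, let $B=d^K$ for a large constant $K$. By case (b), finding an action with $P^*(a)\ge d^{-100}$ takes $e^{\Omega(d/\log d)}$ queries. The polynomial algorithms for centerpoints therefore have no counterpart for general convex preferences given by an oracle.

Third, the exponent of $Q$ is optimal up to logarithmic factors. Estimating $P$ on all pairs from a net of $\calA$ finds an action within any constant of $V$ in $(dB)^{O(d)}$ rounds.

\section{Regret Analysis}

We prove Theorem \ref{t:upper} here and Theorem \ref{t:main} in Section \ref{s:lower}. All lemmas are proved in the appendix. Let $\bar f=\bbE_\omega f_\omega$ be the average cost and $\bar a$ its minimizer. On two nearby actions the link is almost linear, so Algorithm \ref{alg} minimizes $\bar f$.

\begin{lem}\label{l:sgd}
Algorithm \ref{alg} satisfies $\frac1{2T}\bbE\sum_{t=1}^T\big(\bar f(a_t)+\bar f(a'_t)\big)\le\bar f(\bar a)+C_0T^{-1/4}$.
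\end{lem}

\begin{lem}\label{l:minorant}
Every $a\in\calA$ satisfies $P^*(a)\ge\frac q3-\frac{\bar f(a)-\bar f(\bar a)}{3B}$. If $V=1/2$, then $P^*(\bar a)=1/2$.
\end{lem}

\pf{Theorem \ref{t:upper}}
The first claim is the combination of the two lemmas. For the second, note that $P^*$ is $\sigma'(0)L$-Lipschitz. Lemma \ref{l:minorant} and the strong convexity of $\bar f$ give
\[
V-P^*(a)\le\sigma'(0)L\|a-\bar a\|\le\sigma'(0)L\sqrt{2(\bar f(a)-\bar f(\bar a))/\alpha}.
\]
We sum over the $2T$ actions and apply Jensen's inequality and Lemma \ref{l:sgd}.
\fin

\section{Lower Bound}\label{s:lower}

We first explain how a preference can be switched off on a nonconvex region without losing convexity. We use this once to hide a good action, and then repeatedly to make every reachable action bad.

\subsection{Switching a Preference Off}

\begin{df}
Let $W\subset[-3,3]^n$ be a convex body and $\Gamma\ge1$. A finite family $(g_\omega)$ of $C^2$ functions from $W$ to $[0,1]$ is $\Gamma$-regular if, at every point and for all $\omega$ and $v$,
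\[
\Gamma^{-1}(Dg_\omega[v])^2\le D^2g_\omega[v,v]\le\|v\|^2 .
\]
A point $w\in W$ is $(p,\epsilon)$-improvable if there is $w'\in W$ such that $g_\omega(w')\le g_\omega(w)-\epsilon$ for all $\omega$ outside a fraction of at most $p$.
\end{df}

The left inequality is exp-concavity. It allows us to multiply $g_\omega$ by an arbitrary smooth switch in other variables. The resulting loss of convexity is confined to the variables of the switch.

\begin{lem}\label{l:gate}
Let $g$ belong to a $\Gamma$-regular family. Let $b$ be a $C^2$ function with values in $[0,1]$ such that $|Db[u]|\le\Lambda\|u\|_*$ and $|D^2b[u,u]|\le\Lambda^2\|u\|_*^2$ for some norm $\|\cdot\|_*$. Then $G(y,w)=b(y)^2g(w)$ satisfies
\[
\big|D^2G[(u,v),(u,v)]-b^2D^2g[v,v]\big|\le\tfrac12b^2D^2g[v,v]+12\Gamma\Lambda^2\|u\|_*^2 .
\]
\end{lem}

\subsection{Hiding a Good Action}

We add variables $z$ on which the users are almost symmetrically divided, and we switch off their disagreement about $w$ near a secret point $z^*$.

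\begin{lem}\label{l:plant}
There is an absolute constant $c_1\in(0,1)$ with the following property. For $k_0\ge3$ and $0<\eta\le1/4$, there are a convex body $Z\subset\R^{k_0}$, lying between the centered balls of radii $k_0^{-1/2}$ and $2$, and a random point $z^*\in Z$ such that
\begin{equation}\label{eq:hide}
\Pr(\|z-z^*\|\le1/16)\le e^{-k_0}\qquad\text{for every }z.
\end{equation}
Given $z^*$, a $\Gamma$-regular family on $W\subset\R^n$ and $\epsilon\in(0,1]$, there is a population on $Z\times W$ such that:
\begin{enumerate}
\item Assumption \ref{a2} holds with range $B$, $L=O(B\sqrt{k_0})$, $\beta\le B$ and $1/\alpha=O(n\Gamma/(\eta^3\epsilon))$.
\item $V\ge1/2-2\eta$.
\item If $\|z-z^*\|>1/16$, the germs of the costs at $(z,w)$ are computed from those of the $g_\omega$ at $w$, without reference to $z^*$. If in addition $w$ is $(p_0,\epsilon)$-improvable and $c_1\eta^3\epsilon/\Gamma\ge q$, then $P^*(z,w)\le p_0+q$.
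\end{enumerate}
\end{lem}

It remains to find families in which every point that an algorithm can reach is improvable. In high dimension, all points can be made improvable.

\begin{lem}\label{l:share}
For $n\ge2$ there is a $2$-regular family on $W=\{w\in[0,1]^n:\sum_jw_j\ge n/2\}$ in which every point is $\big(\frac{8\log n+2}{n},\frac1{32n}\big)$-improvable.
\end{lem}

\subsection{From Fixed Points to Convex Populations}

By Greenberg's theorem, a family with all points $(p,\epsilon)$-improvable cannot exist when $p<1/(n+1)$. For case (b) we must therefore make the unimprovable points hard to find. We do so by tying them to the fixed points of a map.

Let $Y=[-3,3]^k$. On $\R^k$ we use the normalized inner product $\langle x,y\rangle_\circ=x^\top y/k$ and its norm $\|\cdot\|_\circ$.

\begin{df}
A $C^2$ map $\Phi:Y\to Y$ is $\Lambda$-tame if every coordinate satisfies $|D\Phi_i[u]|\le\Lambda\|u\|_\circ$ and $|D^2\Phi_i[u,u]|\le\Lambda\|u\|_\circ^2$. A point $y$ is $(h,\tau)$-displaced if $|\Phi_i(y)-y_i|\ge2h$ for at least $2\tau k$ indices $i$.
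\end{df}

\begin{lem}\label{l:amplify}
Let $\Phi$ be $\Lambda$-tame, where $\Lambda\ge1$, and let $h\in(0,1]$. Put
\[
\lambda=\frac h{4000},\qquad\Gamma=\frac8\lambda,\qquad\Lambda_1=\frac{6\Lambda}h,\qquad\delta=\frac{\lambda}{12\Gamma\Lambda_1^2},\qquad\zeta=\frac{\delta h}{48}.\]
For every $m\ge1$ there is a $\Gamma$-regular family of $(2k)^m$ functions on $Y^m$ such that $(y^1,\dots,y^m)$ is $((1-\tau)^m,\zeta^m)$-improvable whenever all of $y^1,\dots,y^m$ are $(h,\tau)$-displaced. The germs of the functions at a point are determined by the germs of $\Phi$ at its $m$ blocks.
\end{lem}

The idea is as follows. A small step from $y^1$ toward $\Phi(y^1)$ clearly benefits a fraction $\tau$ of the users, and a switch makes these users indifferent to all later blocks. A larger step in $y^2$ then wins over a fraction $\tau$ of the others at no cost to the first group, and so on. The opposition shrinks geometrically, while the dimension grows only linearly and $\Gamma$ does not grow at all.

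\subsection{A Map with Hidden Fixed Points}

We call $x_1,\dots,x_N\in\{\pm1\}^k$ nearly orthogonal if $|\langle x_i,x_j\rangle_\circ|\le1/12$ for all $i\ne j$.

\begin{lem}\label{l:tube}
There are absolute constants $\Lambda\ge1$ and $h,\tau\in(0,1/2)$ such that every nearly orthogonal sequence $x_1,\dots,x_N$ with $N\ge5$ defines a $\Lambda$-tame map $\Phi$ with the following property. Suppose that $0\le\ell\le N-5$ and $\langle y,x_j\rangle_\circ<1/8$ for all $j>\ell$. Then $y$ is $(h,\tau)$-displaced, and the germ of $\Phi$ at $y$ is given by a rule that uses only $x_1,\dots,x_{\ell+2}$.
\end{lem}

\pf{Theorem \ref{t:main}}
If $p\ge1/2$, one user with a quadratic cost on the unit ball has all three properties. We may thus assume $p<1/2$. By the choice of $C$, the ratio $\eta^3/q$ then exceeds any desired absolute constant.

{\it Case (a).} Let $n=\lfloor c_1\eta^3/(64q)\rfloor$, so that $2\le n\le d/2$. Apply Lemma \ref{l:plant} with $k_0=d-n$ to the family of Lemma \ref{l:share}, taking $\epsilon=1/(32n)$ and $\Gamma=2$. Then $c_1\eta^3\epsilon/\Gamma\ge q$. Properties 1 and 2 follow, since $\epsilon\ge q$ and $W\supset[1/2,1]^n$. Every action with $\|z-z^*\|>1/16$ has
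\[
P^*(z,w)\le\frac{8\log n+2}n+q\le p .
\]
Run the algorithm against a substitute oracle that always answers as if $\|z-z^*\|>1/16$. Its queries are independent of $z^*$. By \eqref{eq:hide}, they all satisfy this inequality except with probability $Qe^{-d/2}=1/Q$. When they do, the run coincides with the true run. This gives property 3.

{\it Case (b).} Take $\Lambda,h,\tau$ from Lemma \ref{l:tube}, so that $\Gamma$ and $\zeta<1/e$ in Lemma \ref{l:amplify} are absolute constants. Let $m$ be the largest integer with $c_1\eta^3\zeta^m/\Gamma\ge q$. Then $1\le m\le\log(1/q)$. By maximality $\zeta^m=O(q/\eta^3)$. Hence $(1-\tau)^m+q\le p$, provided that $c\le\log(1-\tau)/\log\zeta$ and $C$ is large. Set
\[
k=\lfloor d/(2m)\rfloor,\qquad k_0=d-mk\ge d/2,\qquad N=3m\lfloor Q\rfloor+5 .
\]
Draw $x_1,\dots,x_N$ independently and uniformly from $\{\pm1\}^k$. If they are nearly orthogonal, let $\Phi$ be the map of Lemma \ref{l:tube}, and otherwise let $\Phi=0$. Apply Lemma \ref{l:amplify}, and then Lemma \ref{l:plant} with $\epsilon=\zeta^m\ge q$ and an independent $z^*$. Properties 1 and 2 hold for every outcome.

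Each query contains $m$ points of $Y$. List all these points in order as $y_1,y_2,\dots$. Consider a substitute oracle that answers as if $\|z-z^*\|>1/16$, and that computes the germ of $\Phi$ at $y_i$ by the rule of Lemma \ref{l:tube} with $\ell=3(i-1)$. It uses the zero germ if the rule is undefined. In the substitute run, $y_i$ is independent of every $x_j$ with $j>3(i-1)$. For such $j$, Hoeffding's inequality gives
\[
\Pr(\langle y_i,x_j\rangle_\circ\ge1/8)\le e^{-k/1152}.
\]
The same inequality shows that near orthogonality fails with probability at most $N^2e^{-k/288}$. Thus, outside an event of probability
\begin{equation}\label{eq:fail}
2N^2e^{-k/1152}+Qe^{-d/2},
\end{equation}
the sequence is nearly orthogonal, each $y_i$ meets the hypothesis of Lemma \ref{l:tube} with $\ell=3(i-1)$, and each query has $\|z-z^*\|>1/16$. In that case all substitute answers are correct, so the two runs coincide. Moreover all queried blocks are displaced, so every query has $P^*\le(1-\tau)^m+q\le p$.

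To bound \eqref{eq:fail}, note that $\log Q\ge cC\log(1/q)$. For $C\ge1/c$ this gives $m\le Q$ and $N\le8Q^2$. Also $k\ge d/(4\log(1/q))=(\log Q)/(4c)$. So \eqref{eq:fail} is at most $1/Q$ when $c$ is small and $C$ is large.

In both cases each played action has $\bbE P^*\le p+1/(2Q)$. Together with property 2, this gives \eqref{eq:reglower} on average over the population, and hence for one of its realizations.
\fin

\section{Complexity of Voting Equilibrium}

Theorem \ref{t:main} concerns costs that are known only through an oracle. Lemma \ref{l:amplify} also yields hardness when they are given explicitly. In this section a population is described by a program that evaluates each $g_\omega$ and its gradient at rational points in polynomial time, and $\epsilon$ is written in binary.

\begin{thm}\label{t:ppad}
Let $d\ge22$ be even. It is PPAD-hard, given $\epsilon>0$ and $2^d$ convex $C^2$ costs on $[-3,3]^d$, to find a point that is not $((3/4)^{d/2},\epsilon)$-improvable. In particular, it is PPAD-hard to find an action to which no alternative is preferred, by a margin of $\epsilon$, by more than a fraction $d/(d+1)$ of the voters.
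\end{thm}

\begin{proof}
We use the following consequence of \citet{chendeng}; see also \citet{mehta}. Given a polynomial-time computable self-map $\Psi$ of a square, a Lipschitz constant $M\ge1$ for it in the maximum norm, and $h\in(0,1]$, both in binary, it is PPAD-hard to find $y$ with $\|\Psi(y)-y\|_\infty\le4h$. We take the square to be $Y=[-3,3]^2$ and extend $\Psi$ to $\R^2$ by projecting its argument onto $Y$.

Let $\Phi$ be the tensor product cubic B-spline whose control values are the values of $\Psi$ on a grid of spacing $h/M$. Then $\Phi(y)$ is a convex combination of sixteen values of $\Psi$, taken within distance $2h/M$ of $y$. Hence $\Phi$ maps $Y$ to $Y$ and $\|\Phi-\Psi\|_\infty\le2h$. It is of class $C^2$ and $\Lambda$-tame with $\Lambda=O(M^2/h^2)$.

Apply Lemma \ref{l:amplify} with $k=2$, $\tau=1/4$ and $m=d/2$, and let $\epsilon=\zeta^m$. All constants have polynomially many bits, and the recursion \eqref{eq:recursion} that defines the costs is evaluated in polynomial time. A point that is not $((3/4)^{d/2},\epsilon)$-improvable has a block $y^j$ that is not $(h,1/4)$-displaced. For this block $\|\Phi(y^j)-y^j\|_\infty<2h$, and so $\|\Psi(y^j)-y^j\|_\infty\le4h$. The second claim follows from $(3/4)^{d/2}<1/(d+1)$ for $d\ge22$.
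\end{proof}

Both problems in Theorem \ref{t:ppad} always have solutions, by Greenberg's theorem.

\section{Conclusion}

We studied the continuous dueling bandit when comparisons come from users with different convex costs. In high dimension, gradient descent on the average cost is optimal among efficient algorithms up to a logarithmic factor, even though much better actions may exist. In low dimension, the action promised by Greenberg's theorem is as hard to find as a Brouwer fixed point, and so are far weaker substitutes for it.

Several questions remain. A factor $\log(1/q)$ separates Theorem \ref{t:upper} from case (a) of Theorem \ref{t:main}. The exponent $c$ in case (b) is small, and we do not know its best value. Finally, our bounds concern single actions, and they leave open how good a lottery over actions can be learned efficiently.

\appendix
\section{Appendix: Technical Proofs}

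\pf{Lemma \ref{l:sgd}}
All actions are feasible, because $\calA$ contains the ball of radius $\gamma$ around each point of $(1-\gamma/r_0)\calA$. Let $\hat f(a)$ be the mean of $\bar f$ on this ball. Then $\hat f$ is convex, $|\hat f-\bar f|\le L\gamma$, and $\nabla\hat f(a)=\frac d\gamma\bbE[\bar f(a+\gamma u)u]$ for $u$ uniform on the sphere \citep{flaxman}. Put $K=d/(2\gamma\sigma'(0))$ and $\hat g_t=K(2F_t-1)u_t$. By Taylor's theorem,
\[
\big|\bbE[2F_t-1\mid a_t,u_t]-2\sigma'(0)(\bar f(a'_t)-\bar f(a_t))\big|\le B_2L^2\gamma^2 .
\]
Hence $\|\bbE[\hat g_t\mid a_t]-\nabla\hat f(a_t)\|\le KB_2L^2\gamma^2$.

Let $a^\circ=(1-\gamma/r_0)\bar a$. The update is a projected step along $-\hat g_t$ with step size $R/(K\sqrt T)$. Expanding $\|a_{t+1}-a^\circ\|^2$ and telescoping gives $\sum_t\hat g_t^\top(a_t-a^\circ)\le RK\sqrt T$. By convexity,
\[
\frac1T\,\bbE\sum_t\big(\hat f(a_t)-\hat f(a^\circ)\big)\le\frac{RK}{\sqrt T}+2RKB_2L^2\gamma^2 .
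\]
Replacing $\hat f$ by $\bar f$, $a^\circ$ by $\bar a$, and $a_t$ by $a'_t$ where needed costs at most $3L\gamma+LR\gamma/r_0\le4LRT^{-1/4}$. Substituting $K$ and $\gamma$ proves the claim.
\fin

\pf{Lemma \ref{l:minorant}}
We have $\sigma(x)\ge(q+x/B)/3$ on $[-B,B]$. Indeed, the right side is at most $0$ for $x\le-qB$, at most $q=\sigma(-qB)$ for $-qB\le x\le0$, and at most $1/2=\sigma(0)$ for $x\ge0$. Taking $x=f_\omega(a')-f_\omega(a)$ and averaging over $\omega$ proves the first claim.

If $V=1/2$, then by continuity some $a$ has $P^*(a)=1/2$. For $a'=a+t(\bar a-a)$, Taylor's theorem and convexity give
\[
1/2\le P(a\succ a')\le1/2-\sigma'(0)\,t\,(\bar f(a)-\bar f(\bar a))+O(t^2).
\]
Letting $t\downarrow0$ shows that $a$ minimizes $\bar f$, so $a=\bar a$.
\fin

\pf{Lemma \ref{l:gate}}
The expression inside the absolute value equals
\[
\big(2(Db[u])^2+2bD^2b[u,u]\big)g+4b\,Db[u]\,Dg[v].
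\]
The first term has modulus at most $4\Lambda^2\|u\|_*^2$. The second has modulus at most
\[
\frac{b^2(Dg[v])^2}{2\Gamma}+8\Gamma(Db[u])^2\le\frac12b^2D^2g[v,v]+8\Gamma\Lambda^2\|u\|_*^2 .
\]
Since $\Gamma\ge1$, the claim follows.
\fin

\pf{Lemma \ref{l:plant}}
{\it The body $Z$.} Let $\theta$ be uniform on the sphere of radius $\sqrt{k_0}$ in $\R^{k_0}$. Its one-dimensional marginals have density at most $1/2$, so each slab $\{\theta:|\theta^\top u|<\eta\|u\|\}$ has probability at most $\eta$. Slabs form a class of VC dimension $O(k_0)$. For $K$ independent samples, the expected maximal deviation of their empirical frequencies is therefore $O(\sqrt{k_0/K})$ \citep[Theorem 8.3.23]{vershynin}. So there are $K$ points, with $k_0\le K=O(k_0/\eta^2)$, of which each such slab contains at most a fraction $2\eta$. Let $\Theta$ consist of these points and their negatives, and define
\[
H=2\sqrt{K/k_0}=O(1/\eta),\qquad Z=\{z:\|z\|\le2,\ |\theta^\top z|\le H\text{ for all }\theta\in\Theta\}.
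\]
Since $H\ge2$, $Z$ contains the ball of radius $k_0^{-1/2}$.

{\it The point $z^*$.} Let $\mathcal G$ be the Gaussian law $N(0,I/k_0)$, and draw $z^*$ from $\mathcal G$ conditioned on $Z$. The inequality of \citet{sidak} states that $\mathcal G(E\cap E')\ge\mathcal G(E)\mathcal G(E')$ for a symmetric convex set $E$ and a symmetric slab $E'$. With Chebyshev's inequality it gives
\[
\mathcal G(Z)\ge\tfrac34(1-H^{-2})^K\ge\tfrac34e^{-k_0/2}\ge e^{-k_0}.
\]
The density of $\mathcal G$ is at most $(k_0/2\pi)^{k_0/2}$, and the unit ball has volume at most $(2\pi e/k_0)^{k_0/2}$. Hence the probability in \eqref{eq:hide} is at most $(e^{3/2}/16)^{k_0}\le e^{-k_0}$.

{\it The population.} Let $b(z)\in[0,1]$ be a fixed smooth function of $\|z-z^*\|^2$ that vanishes for $\|z-z^*\|\le1/32$ and equals $1$ for $\|z-z^*\|\ge1/16$. It meets the hypothesis of Lemma \ref{l:gate} for the Euclidean norm, with an absolute constant $\Lambda_0\ge1$. Fix $w_0\in W$, depending only on $W$, and set
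\[
S=\frac B{3H},\qquad\lambda_0=\frac{\eta^2}4,\qquad\delta_0=\frac{\lambda_0}{12\Gamma\Lambda_0^2},\qquad\mu=\frac{\delta_0\epsilon}{72n}.
\]
The users are the pairs $(\theta,\omega)$ with $\theta\in\Theta$, and their costs are
\[
f_{\theta,\omega}(z,w)=S\big(\theta^\top z+\lambda_0\|z\|^2+\delta_0\,b(z)^2g_\omega(w)+\mu\|w-w_0\|^2\big).
\]
Note that $0\le\mu\|w-w_0\|^2\le\delta_0\epsilon/2$.

{\it Property 1.} The range is at most $S(2H+1)\le B$. By Lemma \ref{l:gate}, the second derivative in the direction $(u,v)$ lies between $S(\lambda_0\|u\|^2+2\mu\|v\|^2)$ and $S(\|u\|^2+\|v\|^2)$. This gives the bounds on $\alpha$ and $\beta$. Since $\|\nabla g_\omega\|\le\sqrt\Gamma$, the gradient has norm $O(S\sqrt{k_0})$.

{\it Property 2.} Let $a^*=(z^*,w_0)$. The gradient of $f_{\theta,\omega}$ at $a^*$ is $S(\theta+2\lambda_0z^*,0)$. For any rival $a'=(z^*+u,w)$, convexity yields
\[
f_{\theta,\omega}(a')-f_{\theta,\omega}(a^*)\ge S(\theta^\top u-\eta^2\|u\|).
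\]
A fraction at least $1-2\eta$ of the pairs $\pm\theta$ satisfy $|\theta^\top u|\ge\eta\|u\|$. For such a pair put $x=S|\theta^\top u|\le2B/3$. The cost differences of the two users $(\pm\theta,\omega)$ are at least $(1-\eta)x$ and $-(1+\eta)x$, in some order. The function $\tilde\sigma=\sigma-1/2$ is odd, and on $[0,B]$ it is concave and at most $1/2$. Therefore
\[
\tilde\sigma((1-\eta)x)\ge\frac{1-\eta}{1+\eta}\,\tilde\sigma((1+\eta)x)\ge\tilde\sigma((1+\eta)x)-\eta .
\]
So these two users choose $a^*$ with average probability at least $(1-\eta)/2$. Hence $P^*(a^*)\ge(1-2\eta)(1-\eta)/2\ge1/2-2\eta$.

{\it Property 3.} If $\|z-z^*\|>1/16$, then $b=1$ near $z$, which proves the claim about germs. Let $w'$ witness that $w$ is $(p_0,\epsilon)$-improvable. Moving from $(z,w)$ to $(z,w')$ lowers the cost by at least $S\delta_0\epsilon/2$ for all users outside a fraction $p_0$. This gain is at least $c_1\eta^3\epsilon B/\Gamma$ for an absolute constant $c_1\in(0,1)$, and so at least $qB$ under the hypothesis. By \eqref{eq:q}, $P^*(z,w)\le p_0+\sigma(-qB)=p_0+q$.
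\fin

\pf{Lemma \ref{l:share}}
Let $\ell=\lceil8\log n\rceil$. The users are the tuples $\omega\in\{1,\dots,n\}^\ell$. Define
\[
M_\omega(w)=\frac1\ell\sum_{i=1}^\ell w_{\omega_i},\qquad g_\omega(w)=\frac{(1+M_\omega(w))^2}4 .
\]
Then $D^2g_\omega[v,v]=M_\omega(v)^2/2$ and $|Dg_\omega[v]|\le|M_\omega(v)|\le\|v\|$, so the family is $2$-regular.

Given $w\in W$, let $w'=(1-\frac1{4n})w$ if all coordinates exceed $3/4$. Otherwise choose $j$ with $w_j\le3/4$ and let $w'=(1-\frac1{4n})w+\frac14e_j$. In the first case all coordinates of $w'$ exceed $1/2$. In the second the sum of the coordinates does not decrease and $w'_j\le1$. Thus $w'\in W$.

By Hoeffding's inequality, $M_\omega(w)<1/4$ for at most a fraction $e^{-\ell/8}\le1/n$ of the users. At most a fraction $\ell/n$ of the tuples contain the chosen index $j$, if there is one. For every other user $M_\omega$ decreases by at least $1/(16n)$, and so $g_\omega$ decreases by at least $1/(32n)$.
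\fin

\pf{Lemma \ref{l:amplify}}
{\it Construction.} Write $\Delta(y)=\Phi(y)-y$ and $\|u\|_i^2=u_i^2+\|u\|_\circ^2$. Let $\psi$ equal $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $\psi(1+x)=1-10x^3+15x^4-6x^5$ for $x\in[0,1]$. This function is $C^2$, takes values in $[0,1]$, and has $|\psi'|\le2$ and $|\psi''|\le6$. For $1\le i\le k$ and $s\in\{\pm1\}$ define
\[
\phi_{i,s}(y)=\frac{3-sy_i}{24}+\lambda\|y\|_i^2,\qquad b_{i,s}(y)=\psi\big(s\Delta_i(y)/h\big).
\]
Tameness gives $|D\Delta_i[u]|\le2\Lambda\|u\|_i$ and $|D^2\Delta_i[u,u]|\le\Lambda\|u\|_i^2$. Hence $b_{i,s}$ meets the hypothesis of Lemma \ref{l:gate} with the constant $\Lambda_1$ and the norm $\|\cdot\|_i$. Also $D^2\phi_{i,s}[u,u]=2\lambda\|u\|_i^2$, $|D\phi_{i,s}[u]|\le\|u\|_i$ and $0\le\phi_{i,s}\le1/2$ on $Y$.

For $m=0$ take a single function, equal to $0$, on the one-point set $Y^0$. Given the family $(g_\omega)$ on $Y^{m-1}$, define the family on $Y^m$ by
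\begin{equation}\label{eq:recursion}
g_{i,s,\omega}(y,w)=\phi_{i,s}(y)+\delta\,b_{i,s}(y)^2\,g_\omega(w).
\end{equation}
The values lie in $[0,1]$, and the statement about germs is immediate. We prove the other two claims by induction on $m$. Both are trivial for $m=0$. We abbreviate $b=b_{i,s}(y)$.

{\it Regularity.} By Lemma \ref{l:gate} and the choice of $\delta$,
\[
\lambda\|u\|_i^2+\tfrac\delta2b^2D^2g_\omega[v,v]\le D^2g_{i,s,\omega}[(u,v),(u,v)]\le3\lambda\|u\|_i^2+\tfrac{3\delta}2\|v\|^2 .
\]
The right side is at most $\|u\|^2+\|v\|^2$. Since $2\delta\Lambda_1\le1$, the first derivative has modulus at most $2\|u\|_i+\delta b|Dg_\omega[v]|$. Its square is thus at most
\[
8\|u\|_i^2+2\delta^2\Gamma b^2D^2g_\omega[v,v]\le\Gamma\big(\lambda\|u\|_i^2+\tfrac\delta2b^2D^2g_\omega[v,v]\big),
\]
because $\Gamma\lambda=8$ and $\delta\le1/4$. So the new family is $\Gamma$-regular.

{\it Improvement.} Suppose that $y$ and all blocks of $w$ are displaced. By induction there is $w'$ such that $g_\omega(w')\le g_\omega(w)-\zeta^{m-1}$ outside a fraction $(1-\tau)^{m-1}$ of the $\omega$. Call $\omega$ satisfied if this inequality holds. Put
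\[
t=\delta\zeta^{m-1},\qquad y'=y+t\Delta(y)\in Y .
\]
We have $\|y'-y\|_i\le9t$ and $\|y'+y\|_i\le9$. Therefore $\|y'\|_i^2-\|y\|_i^2\le81t$ and
\[
\delta\,|b_{i,s}(y')^2-b^2|\le18\delta\Lambda_1t\le2\lambda t .
\]
Now write
\[
b_{i,s}(y')^2g_\omega(w')-b^2g_\omega(w)=\big(b_{i,s}(y')^2-b^2\big)g_\omega(w')+b^2\big(g_\omega(w')-g_\omega(w)\big).
\]
Since $83\lambda\le h/48$, we obtain
\begin{equation}\label{eq:change}
g_{i,s,\omega}(y',w')-g_{i,s,\omega}(y,w)\le t\left(\frac h{48}-\frac{s\Delta_i(y)}{24}\right)+\delta b^2\big(g_\omega(w')-g_\omega(w)\big).
\end{equation}
The right side of \eqref{eq:change} is at most $-th/48=-\zeta^m$ in each of the following cases.
\begin{itemize}
\item $s\Delta_i(y)\ge2h$, with $\omega$ arbitrary. Here $b=0$.
\item $h\le s\Delta_i(y)<2h$ and $\omega$ is satisfied. Here the last term is nonpositive.
\item $s\Delta_i(y)<h$ and $\omega$ is satisfied. Here $b=1$, so the last term is at most $-t$. The first term is at most $t/2$, because $|\Delta_i|\le6$.
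\end{itemize}
The first case covers at least a fraction $\tau$ of the pairs $(i,s)$. A user outside all three cases has one of the other pairs and an unsatisfied $\omega$. Such users form at most a fraction $(1-\tau)^m$.
\fin

\pf{Lemma \ref{l:tube}}
All norms, distances and inner products in this proof are normalized. By Gershgorin's theorem, the Gram matrix of any six of the $x_j$ has all eigenvalues at least $1/2$. Thus, for coefficients $\xi_j$ of which at most $J\le6$ are nonzero,
\begin{equation}\label{eq:gram}
\Big\|\sum_j\xi_jx_j\Big\|_\circ\ge\frac{\sum_j|\xi_j|}{\sqrt{2J}} .
\end{equation}

{\it The curve.} Consider the polygonal path that equals $tx_1$ for $t\le1$, equals $x_j$ at $t=j$, and is linear in between. Convolve it with a fixed smooth even probability density supported in $[-1/4,1/4]$. This defines
\[
X(t)=\sum_{j\ge1}\nu_j(t)x_j,\qquad t\in[-1,N-1].
\]
For $t\le3/4$ we have $X(t)=tx_1$. For $t\ge3/4$ the coefficients are nonnegative, and $\nu_j(t)=\nu_j'(t)=0$ unless $|t-j|<5/4$. So at most three vertices are involved at any $t$. The sum $\sum_j\nu_j(t)$ is nondecreasing, is at least $3/4$ for $t\ge3/4$, and equals $1$ for $t\ge5/4$. Each coordinate satisfies $|X_i|\le1$ and $|X_i'|\le2$, and its second and third derivatives are bounded by an absolute constant.

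We claim that
\begin{equation}\label{eq:apart}
\|X(t')-X(t)\|_\circ\ge\tfrac1{14}\min\{1,|t'-t|\},\qquad\text{and hence}\qquad\|X'(t)\|_\circ\ge\tfrac1{14}.
\end{equation}
Let $t<t'$, $j_0=\max\{0,\lfloor t\rfloor-1\}$ and $\chi_j=\min\{\max\{j-j_0,0\},4\}$. The function $\sum_j\chi_j\nu_j$ is the smoothed linear interpolant of $(\chi_j)_{j\ge0}$, extended linearly to the left of $0$. It is nondecreasing and has slope $1$ on $[t,\min\{t',t+1\}]$. Therefore $4\sum_j|\nu_j(t')-\nu_j(t)|\ge\min\{1,t'-t\}$, and \eqref{eq:gram} with $J=6$ gives \eqref{eq:apart}.

{\it The tube.} Let $\rho(y)$ be the distance from $y$ to the curve, and let $r\le1/240$ be a small absolute constant. Suppose that $\rho(y)<2r$. By \eqref{eq:apart}, the parameters with $\|y-X(t)\|_\circ\le2r$ span an interval of length at most $56r$. On this interval $\|y-X(t)\|_\circ\le114r$. For small $r$, the second derivative of $\frac12\|y-X(t)\|_\circ^2$ there satisfies
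\[
E(y,t):=\|X'(t)\|_\circ^2-\langle y-X(t),X''(t)\rangle_\circ\ge1/400 .
\]
So the nearest parameter $t(y)$ is unique and depends continuously on $y$. Where it is not an endpoint, $y-X$ is orthogonal to $X'$, and the implicit function theorem gives
\[
Dt[u]=\frac{\langle X',u\rangle_\circ}{E},\qquad D(\rho^2)[u]=2\langle y-X,u\rangle_\circ .
\]
Differentiating once more shows that the first two derivatives of $t$ and $\rho^2$ are bounded by absolute constants.

{\it The map.} Fix three smooth cutoffs whose derivatives are bounded by absolute constants:
\begin{itemize}
\item $\chi(t)\in[0,1]$ equals $1$ on $[-1/4,N-3]$ and $0$ outside $(-1/2,N-2)$;
\item $\kappa(\rho)\in[0,1]$ equals $1$ for $\rho\le r/2$ and $0$ for $\rho\ge r$;
\item $A(\rho)\in[-1,1]$ equals $1$ for $\rho\le r/4$ and $-1$ for $\rho\ge r/2$.
\end{itemize}
With $t=t(y)$ and $\rho=\rho(y)$, define
\[
\Phi(y)=\chi(t)\,\kappa(\rho)\,\big(X(t)+A(\rho)X'(t)\big)\quad\text{if }\rho<2r,\qquad\Phi(y)=0\quad\text{otherwise}.
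\]
Then $|\Phi_i|\le3$. The map vanishes near the boundary of the tube and near the points that project to an endpoint. Elsewhere in the tube, $\Phi_i$ is a smooth function of $(t,\rho^2)$ whose first two derivatives are bounded by absolute constants. So $\Phi$ is $\Lambda$-tame for an absolute constant $\Lambda$.

{\it Displacement.} We show that
\begin{equation}\label{eq:disp}
\|\Phi(y)-y\|_\circ\ge r/4\qquad\text{unless }\rho<r\text{ and }t>N-3 .
\end{equation}
If $\rho\ge r$, then $\Phi(y)=0$, and $\|y\|_\circ\ge r$ because $X(0)=0$. If $\rho<r$ and $t\le-1/2$, then $\Phi(y)=0$ and $\|y\|_\circ\ge1/2-r$. In the remaining cases $\rho<r$, and $y^\perp=y-X(t)$ is orthogonal to $X'(t)$ and has norm $\rho$.
\begin{itemize}
\item Let $-1/2<t\le3/4$. Then $\Phi(y)-y=(\chi\kappa\cdot(t+A)-t)x_1-y^\perp$, with $y^\perp$ orthogonal to $x_1$. This suffices if $\rho\ge r/4$. Otherwise $\kappa=A=1$. The coefficient of $x_1$ is then $1$ for $t\ge-1/4$ and at least $1/4$ for $t<-1/4$.
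\item Let $3/4<t\le N-3$ and $\rho\le r/2$. Then $\Phi(y)-y=AX'-y^\perp$, and the two terms are orthogonal. Either $A=1$ and the first has norm at least $1/14$, or $\rho>r/4$.
\item Let $3/4<t\le N-3$ and $\rho>r/2$. Then $\Phi(y)-y=-v-y^\perp$, where $v=\kappa X'+(1-\kappa)X$. The vector $v$ involves at most three vertices, with coefficients summing to at least $\frac34(1-\kappa)$. By \eqref{eq:gram}, $\|v\|_\circ\ge(1-\kappa)/4$. By \eqref{eq:apart}, $\|v\|_\circ\ge\kappa/14-(1-\kappa)$. Using the first bound when $1-\kappa\ge1/30$ and the second otherwise, we get $\|v\|_\circ\ge1/120$. Hence $\|\Phi(y)-y\|_\circ\ge1/120-r\ge r$.
\end{itemize}
This proves \eqref{eq:disp}. All coordinates of $\Phi(y)-y$ have modulus at most $6$. So when \eqref{eq:disp} holds, the fraction of coordinates of modulus at least $r/8$ is at least $(r^2/16-r^2/64)/36\ge r^2/800$. Thus $y$ is $(h,\tau)$-displaced with $h=r/16$ and $\tau=r^2/1600$.

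{\it Locality.} Suppose that $\|y-X(t)\|_\circ<2r$ for some $t\ge\ell+5/4$. Then $X(t)$ is a convex combination of at most three vertices $x_j$, all with $j>\ell$. By \eqref{eq:gram},
\[
\langle y,X(t)\rangle_\circ\ge\|X(t)\|_\circ^2-2r\ge\tfrac16-2r\ge\tfrac18,
\]
so one of these vertices has $\langle y,x_j\rangle_\circ\ge1/8$. Under the hypothesis of the lemma, every point of the curve within $2r$ of $y$ therefore has $t<\ell+5/4\le N-3$. Consequently \eqref{eq:disp} applies and $y$ is displaced. The hypothesis is an open condition on $y$. Hence near $y$ the map $\Phi$ can be computed from the restriction of $X$ to $[-1,\ell+5/4]$, which involves only $x_1,\dots,x_{\ell+2}$.
\fin

\end{document}
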